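# A Tight Logarithmic Approximation for the General Scheduling Problem with Identical Release Dates on Related Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In the General Scheduling Problem (GSP) each job has its own non-decreasing cost function, and the goal is a preemptive schedule of minimum total cost. With identical release dates, constant factor approximations are known for one machine and for identical parallel machines. We determine the approximability, up to a constant factor, when release dates are identical, machines have different speeds, and jobs may migrate.

We give a randomized O(log n)-approximation algorithm for n jobs on any number of related machines. It runs in expected polynomial time, and its ratio does not depend on the sizes, costs or speeds. The underlying covering problem has exponentially many constraints. We show that a fractional solution either violates a new valid inequality on *pairs* of constraints, or the constraints on which randomized rounding fails fall into polynomially many clusters.

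We also prove that it is NP-hard to achieve ratio c·log n for some constant c > 0, using instances with exponentially large speeds. Finally, if each job may use only a given subset of the machines, there is no polynomial time 2^{log^{1−ε} n}-approximation for any ε > 0, unless NP ⊆ DTIME(2^{polylog(n)}).

## 1 Introduction

An instance of the General Scheduling Problem (GSP) consists of a set J of n jobs. Job j has a size p_j ∈ ℕ and a non-decreasing cost function f_j : ℕ₀ → ℕ₀ ∪ {∞}. If it completes at time C_j, it costs f_j(⌈C_j⌉), and we want a preemptive schedule of minimum total cost. In this paper all jobs are released at time 0. They are processed on m *related machines* with integer speeds s₁ ≥ … ≥ s_m, where m is part of the input. A job may migrate, but it cannot run on two machines at once. In three-field notation, the problem is Q | pmtn | Σ f_j.

On one machine, Bansal and Pruhs [5] gave a 16-approximation, which Cheung et al. [9] improved to 4 + ε. Antoniadis, Hoeksma, Meißner, Verschae and Wiese [1] gave a QPTAS for quasi-polynomially bounded input numbers. On identical machines, Moseley [18] obtained an O(log log nP)-approximation, where P is the range of the job sizes, and Bansal and Batra [4] obtained a constant ratio.

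It is natural to ask how far these results extend to heterogeneous machines. For related machines we are not aware of any previous non-trivial guarantee for general cost functions, or of any superconstant lower bound. We show that the answer is Θ(log n).

### 1.1 GSP as a covering problem

All of the above algorithms choose a deadline for each job and express feasibility by covering constraints. On one machine or on identical machines there is one constraint for each point in time. This leads to UFP-Cover and its generalizations [1, 4, 15], in which demands on a line must be covered.

On related machines there is no such line. There is one constraint for each *price function*, which assigns a price to a unit of work at each point in time, and there are exponentially many of these. Randomized rounding with knapsack-cover inequalities [6, 16] loses the logarithm of the number of constraints, which here is polynomial in n.

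### 1.2 Our Contribution

Our main result is a randomized O(log n)-approximation for GSP with identical release dates on related machines (Theorem 8). The speeds may even change over time. If they change at β given integer times, the ratio is O(log(n + β)).

The rounding is simple: we scale up a fractional solution and draw the deadline of each job independently. If the result is infeasible, a minimum cut yields a violated price function, which we call a *witness*. The witness depends on the sample, so concentration bounds do not apply to it directly. We deal with this in three steps.

1. Any two witnesses are almost ordered: one lies almost entirely below the other, unless every feasible solution contributes a lot to one of them. This gives a new valid inequality for each pair of witnesses. The proof uses that all jobs are released together.
2. With high probability, a sample contributes nearly what we expect to *all* price functions close to a fixed one.
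3. We draw polynomially many independent samples. If many of them fail and no inequality is violated, then two have close witnesses. Since one of these witnesses is independent of the other sample, this contradicts the second step.

Thus we obtain either a cheap schedule or a violated inequality, which we pass to the ellipsoid method.

**A matching lower bound.** We show that Set Cover can be encoded in the machine speeds, with all costs in {0, 1, ∞} (Theorem 10). Hence our ratio is optimal up to a constant factor, and the constant ratio of [4] does not extend to related machines. The reduction uses exponentially large numbers. It does not exclude a QPTAS under the boundedness assumption of [1].

**Restricted assignment.** If each job can use only a subset of the machines, then even a polylogarithmic ratio is impossible, unless NP ⊆ DTIME(2^{polylog(n)}) (Theorem 11). This holds with equal speeds, and therefore also for unrelated machines.

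### 1.3 Other related work

For one machine with arbitrary release dates, Bansal and Pruhs [5] gave an O(log log P)-approximation. Armbruster, Rohwedder and Wiese [2] gave a (2 + ε)-approximation in quasi-polynomial time for quasi-polynomially bounded sizes. On related machines, weighted completion time admits a PTAS [8], and the feasibility of given deadlines can be tested with flow techniques [12, 17].

Knapsack-cover inequalities, and the idea of separating them only when rounding fails, are due to Carr et al. [6]. Our first family of inequalities extends Moseley's job-cover inequalities [18] to related machines. Comparing independent samples is reminiscent of the symmetrization argument of Vapnik and Chervonenkis [20]. The reduction in Section 4 adapts the Label Cover reductions for capacitated network design in [7, 11].

## 2 An O(log n)-approximation for related machines

All jobs must finish by a given integer time T. For constant positive speeds, T = Σ_j p_j is no restriction. The speeds are non-negative integers that change at β given integer times. We denote them at time t by s₁(t) ≥ s₂(t) ≥ …, padded with zeros. At most n machines are used at any time, so we may assume s_i(t) = 0 for i > n. We assume that each f_j can be evaluated in polynomial time and that the optimal cost OPT is finite.

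A vector c of deadlines is *feasible* if some schedule completes each job j by time c_j. Its cost is Σ_j f_j(c_j). We first reduce the number of possible deadlines.

**Lemma 1.** Given an integer B ≥ 0, we can compute in polynomial time a set 𝒯 of O(n² + β) integer times, containing 0, T and all speed changes, with the following property. If OPT ≤ B, then some feasible c ∈ 𝒯^J has cost at most 2B.

*Proof.* For each job j and each k ∈ {0, …, n}, include the largest integer t ≤ T with f_j(t) ≤ kB/n, if there is one. Rounding each completion time of an optimal schedule up to 𝒯 adds at most B/n per job. ∎

The points of 𝒯 cut [0, T) into half-open *elementary intervals*. A *cell* is a pair (I, i) of an elementary interval I and an index i ∈ {1, …, n}. Its *weight* is |I|·(s_i(t) − s_{i+1}(t)) for t ∈ I. Let K ≤ n|𝒯| be the number of cells.

For S ⊆ J and c ∈ 𝒯^J, let k_{S,c}(t) be the number of jobs j ∈ S with c_j > t. Write σ_t(k) = s₁(t) + … + s_k(t) and

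$$\mathrm{cap}_c(S)=\int_0^T \sigma_t\big(k_{S,c}(t)\big)\,dt .$$

We call S *violated* for c if p(S) > cap_c(S). The following characterization is standard [12, 17]. We recall the proof to show that it covers changing speeds.

**Lemma 2.** A vector c ∈ 𝒯^J is feasible if and only if no set is violated. In polynomial time we can find a schedule or a violated set.

*Proof.* The condition is clearly necessary. Build a network in which the source has an arc of capacity p_j to each job j. A cell (I, i) of weight w has an arc of capacity w from each job j with I ⊆ [0, c_j), and an arc of capacity iw to the sink.

The cheapest cut with job set S on the source side has capacity p(J∖S) + cap_c(S). So we find either a violated set or a flow of value p(J). In such a flow, any k jobs send at most |I|σ_t(k) units to the cells of I, where t ∈ I. By [13], amounts of work with this property can be scheduled preemptively within I, in polynomial time. ∎

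### 2.1 Price functions and valid inequalities

A *price function* has the form λ(t) = s_{k(t)+1}(t), where k(t) ∈ {0, …, n} is constant on each elementary interval. We identify it with the set of cells (I, i) for which i exceeds the value of k on I. Then ∫(λ − λ′)⁺ is the total weight of the cells in λ∖λ′. We write ‖λ − λ′‖ = ∫|λ − λ′| and

$$\varphi(t)=\int_0^t\lambda ,\qquad \Psi=\int_0^T\sum_i\big(s_i(t)-\lambda(t)\big)^+dt .$$

For a set S and deadlines c, let λ_{S,c} be the price function given by k = k_{S,c}.

At each time and for each k we have

$$k\lambda+\sum_i(s_i-\lambda)^+-\sigma(k)=\sum_{i\le k}(\lambda-s_i)^++\sum_{i>k}(s_i-\lambda)^+ .$$

The right-hand side is at least (s_{k+1} − λ)⁺, and it is zero if λ = s_{k+1}. Integrating gives, for all λ, S and c,

$$\sum_{j\in S}\varphi(c_j)+\Psi-\mathrm{cap}_c(S)\ \ge\ \int(\lambda_{S,c}-\lambda)^+ , \tag{1}$$

where both sides are zero if λ = λ_{S,c}.

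Fix a vector d ∈ 𝒯^J of *base deadlines*, to be specified in Section 2.2. The *gain* of moving the deadline of job j to e is

$$\gamma_j^\lambda(e)=\big(\min\{p_j,\varphi(e)\}-\min\{p_j,\varphi(d_j)\}\big)^+ .$$

Let Γ^λ(c) = Σ_j γ_j^λ(c_j). The *demand* of λ is the integer D(λ) = Σ_j (p_j − φ(d_j))⁺ − Ψ.

We call λ a *witness* for c if c ≥ d and λ = λ_{S,c} for some set S that is violated for c.

In the next two lemmas we may assume that the feasible vector c\* satisfies c\* ≥ d. Indeed, replacing it by max{c\*, d} preserves feasibility and all gains.

**Lemma 3.** Let λ be a witness for c, and let c\* be feasible. Then Γ^λ(c) < D(λ) ≤ Γ^λ(c\*).

*Proof.* For every c′ ≥ d,

$$D(\lambda)-\Gamma^\lambda(c')=\sum_j\big(p_j-\varphi(c'_j)\big)^+-\Psi .$$

For c′ = c, this is at least p(S) − cap_c(S) > 0, by the equality case of (1). For c′ = c\*, apply (1) to the set {j : p_j > φ(c\*_j)}. This set is not violated for c\*, so the expression is at most zero. ∎

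We measure how far two price functions are from being ordered by

$$\mathrm{cross}(\lambda,\lambda')=\min\Big\{\int(\lambda-\lambda')^+,\ \int(\lambda'-\lambda)^+\Big\}.$$

The following lemma is our main structural observation.

**Lemma 4.** Let λ and λ′ be witnesses, possibly for different vectors, and let c\* be feasible. Then

$$\mathrm{cross}(\lambda,\lambda')\le 2\Gamma^{\lambda}(c^*)+2\Gamma^{\lambda'}(c^*).$$

*Proof.* Write Γ and Γ′ for the two total gains, and let sl(A) = cap_{c\*}(A) − p(A) ≥ 0 for A ⊆ J.

We first show that λ is close to the price function of a set that is almost tight for c\*. Let λ = λ_{S,c}, where S is violated for c ≥ d. Define

$$A=\{j\in S: p_j>\varphi(c^*_j)\},\qquad \mu=\lambda_{A,c^*}.$$

By the equality case of (1), Σ_{j∈S}(p_j − φ(d_j))⁺ ≥ Σ_{j∈S}(p_j − φ(c_j)) > Ψ. Subtracting the gains of the jobs in S gives Σ_{j∈A}(p_j − φ(c\*_j)) ≥ Ψ − Γ. Together with (1) for A and c\*, this yields

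$$\mathrm{sl}(A)+\int(\mu-\lambda)^+\le\Gamma. \tag{2}$$

If λ(t) > μ(t), then k_{A,c\*}(t) > k_{S,c}(t). Since A ⊆ S, some j ∈ A then has d_j ≤ c_j ≤ t < c\*_j. Hence

$$\int(\lambda-\mu)^+\le\sum_{j\in A}\big(\varphi(c_j^*)-\varphi(d_j)\big)=\sum_{j\in A}\gamma^\lambda_j(c^*_j)\le\Gamma. \tag{3}$$

Define A′ and μ′ from λ′ in the same way.

We next compare μ and μ′. If A ≠ A′, let j₀ be a job with the largest deadline c\*_j in the symmetric difference of A and A′. By symmetry we may assume j₀ ∈ A∖A′.

Fix a time t. Let k, k′, k_∩ and k_∪ be the numbers of jobs with c\*_j > t in A, A′, A∩A′ and A∪A′. Then

$$\sigma_t(k)+\sigma_t(k')-\sigma_t(k_\cap)-\sigma_t(k_\cup)=\sum_{i=1}^{k-k_\cap}\big(s_{k_\cap+i}(t)-s_{k'+i}(t)\big),$$

and every summand is non-negative.

Suppose μ(t) > μ′(t). Then k′ > k, so some job of A′∖A has its deadline after t. Hence so does j₀, and therefore k > k_∩. The first summand then exists and is at least s_{k+1}(t) − s_{k′+1}(t) = μ(t) − μ′(t). Integrating over t, we get

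$$\int(\mu-\mu')^+\le \mathrm{sl}(A)+\mathrm{sl}(A')-\mathrm{sl}(A\cap A')-\mathrm{sl}(A\cup A')\le \mathrm{sl}(A)+\mathrm{sl}(A').$$

This also holds if A = A′. With (2) and (3),

$$\int(\lambda-\lambda')^+\le\int(\lambda-\mu)^++\mathrm{sl}(A)+\mathrm{sl}(A')+\int(\mu'-\lambda')^+\le2\Gamma+\Gamma'. \qquad ∎$$

We now turn these lemmas into linear inequalities. There is a variable x_{j,e} for each job j and each e ∈ 𝒯 with f_j(e) ≤ 2B. Let 𝒫_B be the convex hull of the incidence vectors of the feasible c ∈ 𝒯^J with cost at most 2B. Every x ∈ 𝒫_B satisfies

$$x\ge0,\qquad\sum_e x_{j,e}=1\ \ \text{for all } j,\qquad\sum_{j,e}f_j(e)x_{j,e}\le2B. \tag{4}$$

For h ≥ 0 let X_h(λ) = Σ_{j,e} min{h, γ_j^λ(e)}·x_{j,e}. If non-negative numbers sum to at least h, they still do so after each is truncated at h. So by Lemmas 3 and 4, for any d and all witnesses λ and λ′, every x ∈ 𝒫_B satisfies

$$X_h(\lambda)\ge h\quad\text{for } h=D(\lambda), \tag{5}$$

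$$X_h(\lambda)+X_h(\lambda')\ge h\quad\text{for } h=\mathrm{cross}(\lambda,\lambda')/2. \tag{6}$$

### 2.2 Sampling the deadlines

Let x satisfy (4). Let ℓ = Θ(log(n + β)) be a positive integer, with a sufficiently large constant, and let L = 601ℓ. A *sample* is a random vector c ∈ 𝒯^J with independent coordinates and

$$\Pr[c_j>t]=\min\Big\{1,\ L\sum_{e>t}x_{j,e}\Big\}.$$

Let d_j be the first t ∈ 𝒯 for which this probability is less than 1. Then c ≥ d. Also, Pr[c_j = e] ≤ L·x_{j,e} for all e, with equality for e > d_j. Thus the expected cost of c is at most 2LB, and for all λ and h,

$$\sum_j \mathbb E\big[\min\{h,\gamma_j^\lambda(c_j)\}\big]=L\,X_h(\lambda). \tag{7}$$

The next lemma bounds the gain of a sample for all price functions near a fixed one.

**Lemma 5.** Fix a price function λ′ and a number ρ > 0. With probability 1 − O(n³|𝒯|)·e^{−ℓ/8}, a sample c satisfies

$$L\,X_\rho(\lambda)\le 6\,\Gamma^\lambda(c)+16\,\ell\rho$$

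simultaneously for all price functions λ with ‖λ − λ′‖ ≤ ρ.

*Proof.* Let Y be a sum of independent random variables with values in [0, 1]. Call Y *typical* if 𝔼Y ≤ 2Y + ℓ and Y ≤ 2𝔼Y + ℓ. By Chernoff bounds, this fails with probability at most 2e^{−ℓ/8}. We define O(n³|𝒯|) such sums, none depending on λ, and prove the claim when all of them are typical.

*The sums.* Let χ_j(t, h) indicate that d_j ≤ t < c_j and p_j > h. For every λ,

$$\gamma_j^\lambda(c_j)=\int_0^T\lambda(t)\,\chi_j(t,\varphi(t))\,dt .$$

The first sums are N(t, h) = Σ_j χ_j(t, h). There are O(n|𝒯|) distinct ones.

Let h(t) be the smallest h ≥ 0 with 𝔼N(t, h) ≤ 2ℓ, and set χ̃_j(t, h) = χ_j(t, max{h, h(t)}). If all N(t, h) are typical, then

$$\mathbb E\,N(t,h)\le4N(t,h)\ \text{ for } 0\le h<h(t),\qquad \sum_j\mathbb E\,\tilde\chi_j(t,h)\le2\ell,\qquad \sum_j\tilde\chi_j(t,h)\le5\ell. \tag{8}$$

Let φ′(t) = ∫₀^t λ′. For real u with 0 < p_j − u < φ′(T), let t_j(u) be the first time at which φ′ equals p_j − u. Set Z_j(u) = χ_j(t, h(t)) for t = t_j(u). For all other u set Z_j(u) = 0.

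The second sums are Σ_{j : p_j ∈ [a,b]} Z_j(u), for all u, a and b. The variable Z_j(u) depends on u only through whether t_j(u) is defined and which elementary interval contains it. As u increases, this changes O(|𝒯|) times per job. So there are O(n³|𝒯|) distinct sums of this kind.

The last sum is Σ_j min{1, R_j/ρ}, where R_j = ∫_ρ^∞ Z_j(u) du.

*Perturbing φ′.* Assume that all these sums are typical. Fix λ with ‖λ − λ′‖ ≤ ρ. All expectations below are taken with λ held fixed. The function Δ = φ − φ′ is piecewise linear, has Δ(0) = 0, and has total variation at most ρ. Define

$$G_j=\int_0^T\lambda'(t)\,\tilde\chi_j(t,\varphi(t))\,dt .$$

Substitute u = p_j − φ′(t). The condition p_j > φ(t) becomes u > Δ(t). Since |Δ| ≤ ρ,

$$G_j=R_j+\int_{-\rho}^{\rho}Z_j(u)\,\mathbf 1\big[\Delta(t_j(u))<u\big]\,du .$$

Let r(u) be the number of connected components of {t : Δ(t) < u}. It is at most one more than the number of solutions of Δ(t) = u. The integral of the latter number over u is the total variation of Δ. Hence ∫_{−ρ}^{ρ} r(u) du ≤ 3ρ.

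For fixed u, the time t_j(u) is monotone in p_j. So the sum over j of the integrand above splits into at most r(u) sums of the second kind. It follows that

$$\sum_j\mathbb E[G_j-R_j]\le2\sum_j(G_j-R_j)+3\ell\rho .$$

The last sum gives Σ_j 𝔼[min{ρ, R_j}] ≤ 2Σ_j R_j + ℓρ. Adding the two bounds, we get

$$\sum_j\mathbb E[\min\{\rho,G_j\}]\le2\sum_jG_j+4\ell\rho. \tag{9}$$

*Perturbing λ′.* At times with φ(t) ≥ h(t) we have χ_j(t, φ(t)) = χ̃_j(t, φ(t)). Therefore

$$\gamma_j^\lambda(c_j)\le G_j+\int(\lambda-\lambda')^+\,\tilde\chi_j(t,\varphi(t))\,dt+\int_{\{t:\ \varphi(t)<h(t)\}}\lambda\,\chi_j(t,\varphi(t))\,dt .$$

By (7), (8) and (9),

$$L\,X_\rho(\lambda)\le 2\sum_jG_j+4\ell\rho+2\ell\rho+4\Gamma^\lambda(c).$$

Finally, λ′ ≤ λ + |λ − λ′| and (8) give Σ_j G_j ≤ Γ^λ(c) + 5ℓρ. The claim follows. ∎

### 2.3 Clustering the witnesses

Let λ be a witness that satisfies (5). Its *scale* θ(λ) is the largest power of two θ with X_θ(λ) ≥ θ/2. By Lemma 3, D(λ) ≥ 1. The power of two in [D(λ), 2D(λ)) satisfies the condition, and X_θ(λ) ≤ p(J) for all θ. So the scale exists and θ(λ) ≥ D(λ). Since X_h(λ)/h is non-increasing in h, we have X_h(λ) < h/2 for all h ≥ 2θ(λ).

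**Lemma 6.** There is a number M = poly(n, K) with the following property. Consider any list of M witnesses that satisfy (5) and pairwise satisfy (6). Then there are two entries λ and λ′ such that, for θ = θ(λ′),

$$\theta(\lambda)\le\theta,\qquad \|\lambda-\lambda'\|\le9\theta,\qquad X_\theta(\lambda)\ge\theta/4 .$$

*Proof.* Consider any two entries with θ(λ) ≤ θ(λ′) = θ. For h ≥ 2θ we have X_h(λ) + X_h(λ′) < h. So (6) implies

$$\mathrm{cross}(\lambda,\lambda')<4\theta. \tag{10}$$

Call a power of two θ *regular* if some cell has weight in [θ/(8nK), 5θ]. There are O(K log(nK)) regular values. We assign a *type* to each witness λ of scale θ.

- If θ is regular, let W(λ) be the total weight of the cells of λ, with each weight truncated at 5θ. The type consists of θ and ⌊W(λ)/θ⌋ ∈ {0, …, 5K}.
- Otherwise, call a cell *big* if its weight exceeds 5θ. The type consists of the number of big cells and the number of big cells in λ.

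Types from the two cases are considered different. Let M be one more than the number of types, and take two entries of the same type with θ(λ) ≤ θ(λ′) = θ.

In the first case the scales are equal, so X_θ(λ) ≥ θ/2. By (10), one of the sets λ∖λ′ and λ′∖λ has weight less than 4θ. Since |W(λ) − W(λ′)| < θ, the other has truncated weight less than 5θ. None of its cells is then truncated, and so ‖λ − λ′‖ < 9θ.

In the second case both scales define the same set of big cells. By (10), one of λ∖λ′ and λ′∖λ contains no big cell. As λ and λ′ contain equally many big cells, they contain the same ones. Every other cell has weight less than θ/(8nK), so ‖λ − λ′‖ ≤ θ/(8n). Corresponding gains then differ by at most θ/(4n), and X_θ(λ) ≥ X_θ(λ′) − θ/4 ≥ θ/4. ∎

### 2.4 Rounding or separating

**Lemma 7.** There is a randomized polynomial time procedure that takes x satisfying (4) and, with probability at least 1/3, returns one of the following:

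- a feasible deadline vector of cost at most 8LB, or
- an inequality that is valid for 𝒫_B and violated by x.

Otherwise it reports failure.

*Proof.* Draw 4M independent samples c¹, …, c^{4M}. If one of them is feasible and costs at most 8LB, return it. Otherwise, use Lemma 2 to compute a witness λ_a for each infeasible sample c^a, as a function of c^a alone. Check (5) for each of these witnesses and (6) for each pair. Return a violated inequality if there is one.

Consider an ordered pair a ≠ b such that c^b is infeasible and λ_b satisfies (5). The sample c^a is independent of λ_b, so we can apply Lemma 5 to c^a with λ′ = λ_b and ρ = 9θ(λ_b). By the choice of ℓ and a union bound, with probability at least 3/4 its conclusion holds for all such pairs.

Assume that it does, that no checked inequality is violated, and that at least M samples are infeasible. Let λ_a and λ_b be the entries given by Lemma 6, and let θ = θ(λ_b). By Lemma 3,

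$$\Gamma^{\lambda_a}(c^a)<D(\lambda_a)\le\theta(\lambda_a)\le\theta .$$

Therefore

$$L\theta/4\ \le\ L\,X_{9\theta}(\lambda_a)\ \le\ 6\theta+144\,\ell\theta\ \le\ 150\,\ell\theta,$$

which contradicts L = 601ℓ. So with probability at least 3/4, either some checked inequality is violated or fewer than M samples are infeasible.

By Markov's inequality, each sample costs more than 8LB with probability at most 1/4. Applying it again, the probability that at least 3M samples do so is at most 1/3. The procedure thus succeeds with probability at least 3/4 − 1/3 > 1/3. ∎

We now run the ellipsoid method on 𝒫_B. At a query point x we first check (4). If it holds, we repeat the procedure of Lemma 7 until it succeeds. If it returns a deadline vector, we stop and compute a schedule by Lemma 2. Otherwise we have a separating hyperplane of polynomial encoding length.

Since 𝒫_B is a 0/1 polytope, after polynomially many separating hyperplanes the method concludes that it is empty [14]. By Lemma 1, this cannot happen if B ≥ OPT. We try B = 0, 1, 2, 4, … and obtain a schedule for some B ≤ 2·OPT. Its cost is at most 16L·OPT.

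**Theorem 8.** There is a randomized algorithm for preemptive GSP with migration and identical release dates on related machines that runs in expected polynomial time and always returns an O(log n)-approximate schedule. If the speeds change at β given integer times, the ratio is O(log(n + β)).

## 3 A matching lower bound

Consider a Set Cover instance with elements 1, …, u and sets C₁, …, C_v that together cover all elements. We construct an instance with m = uv machines of constant speed and n = uv jobs, whose optimal cost is the minimum size of a cover. Let Λ = v + 1.

**Machines.** Each r ∈ {1, …, m} can be written uniquely as r = kv − i + 1 with 1 ≤ k ≤ u and 1 ≤ i ≤ v. Let α_r = 1 if k ∈ C_i, and α_r = 0 otherwise. Machine r has speed

$$s_r=\Lambda^{2(m-r)+\alpha_r}.$$

Note that s_{r+1} ≤ s_r/Λ.

**Costs.** Let W = Λ⁴ + Σ_{i=1}^v Λ^{2(v−i)}, and define

$$t_0=v(v+1)W,\qquad t_i=t_{i-1}+\Lambda^{2(v-i)}\ \ (1\le i\le v),\qquad T=t_v+\Lambda^4=t_0+W .$$

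There are v *set jobs*. Set job i costs 0 if it completes by t_{i−1}, costs 1 if it completes in (t_{i−1}, t_i], and costs ∞ afterwards. There are also Q = (u − 1)v *blockers*, which cost 0 until T and ∞ afterwards.

Let d give deadline t_{i−1} to set job i and deadline T to each blocker. For Y ⊆ {1, …, v}, let c(Y) arise from d by moving the deadline of each set job i ∈ Y to t_i. The optimal cost is the minimum of |Y| over all Y for which c(Y) is feasible.

**Sizes.** For q = 0, …, Q, let S_q consist of all set jobs and the first q blockers. Let D_q = Λ^{2(m−q−1)+1} if v divides q, and D_q = 0 otherwise. Choose integer sizes such that

$$p(S_q)=\mathrm{cap}_d(S_q)+D_q\quad\text{for all } q,$$

and such that the sizes of the set jobs differ by at most 1.

**Lemma 9.** All sizes are positive, and c(Y) is feasible if and only if the sets C_i with i ∈ Y cover all elements.

*Proof.* Blocker q has size κ_q + D_q − D_{q−1}, where

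$$\kappa_q=\int_0^T s_{\,k_{S_0,d}(t)+q}\,dt .$$

The interval [t_v, T) shows that κ_q ≥ Λ⁴s_q and, for q < Q, that κ_q − κ_{q+1} ≥ Λ⁴s_q/2. Each of D_{q−1}, D_q and D_{q+1} is at most Λs_q. Since Λ³ > 4, the blocker sizes are positive and decreasing in q.

As p(S₀) ≥ t₀s₁, each set job has size at least t₀s₁/v. All deadlines in c(Y) lie in [t₀, T]. So adding a set job to a non-empty set increases its capacity by at most

$$t_0s_2+Ws_1\le s_1\Big(\frac{t_0}{v+1}+W\Big)=\frac{t_0s_1}{v}.$$

A violated set therefore stays violated if we add all set jobs. It also stays violated if we replace its q blockers by the first q. By Lemma 2, c(Y) is feasible if and only if no S_q is violated.

At any time in [t_{i−1}, t_i), exactly q + v − i jobs of S_q other than set job i have a later deadline, regardless of Y. Hence S_q is not violated if and only if

$$\sum_{i\in Y}\Lambda^{2(v-i)}\,s_{q+v-i+1}\ge D_q .$$

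This holds trivially unless q = (k − 1)v for some element k. In that case, dividing by Λ^{2(m−q−1)} gives

$$\sum_{i\in Y}\Lambda^{\alpha_{kv-i+1}}\ge\Lambda .$$

Since |Y| < Λ, this holds if and only if k ∈ C_i for some i ∈ Y. ∎

All numbers in the construction have O(n log n) bits. It is NP-hard to approximate Set Cover within (1 − ε) ln u, on instances with v polynomial in u [10]. This proves the following.

**Theorem 10.** There is a constant c > 0 such that it is NP-hard to approximate Q | pmtn | Σ f_j within a factor of c·log n. This holds for constant speeds encoded in binary and cost functions with values in {0, 1, ∞}.

## 4 Restricted assignment

In this section all machines have speed 1, and each job may run only on a given subset of them. Preemption and migration are still allowed.

We reduce from Label Cover. An instance consists of a bipartite graph (U, V, E) without isolated vertices, an alphabet Σ, and a map π_e : Σ → Σ for each edge. A labeling a satisfies e = (u, v) if π_e(a(u)) = a(v). For every ε > 0, unless NP ⊆ DTIME(2^{polylog(n)}), no polynomial time algorithm distinguishes the following two cases for instances of size N [3, 19]:

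- some labeling satisfies all edges;
- every labeling satisfies at most a 2^{−log^{1−ε} N} fraction of the edges.

**Construction.** There is a machine for each vertex and for each pair of a vertex and a label. Each of the following jobs can run on exactly two machines.

| Job | Size | First machine | Second machine |
|---|---|---|---|
| label job (u, a), u ∈ U | deg(u) | u | (u, a) |
| edge job (e, a), e = (u, v) | 1 | (u, a) | (v, π_e(a)) |
| label job (v, b), v ∈ V | deg(v) | (v, b) | v |

Let H be one more than the total size of these jobs. Every job has hard deadline 3H. A label job (u, a) costs deg(u) if it completes after H, and a label job (v, b) costs deg(v) if it completes after 2H. In these cases we call the label *paid*. There are no other finite costs.

Each machine has an *opening time* o and a *quota* q.

- A machine u ∈ U has o = 0 and q = (|Σ| − 1)·deg(u).
- A machine for a pair of a vertex and a label has o = H. Its quota is the total size of the jobs that have it as their first machine.
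- A machine v ∈ V has o = 2H and q = deg(v).

We enforce these values with jobs that can use only that machine. One has size o and hard deadline o, and is omitted if o = 0. Another has size 3H − o − q. In any schedule of finite cost, the jobs in the table then use the machine only after time o, and for at most q time units.

**Completeness.** Suppose that a labeling a satisfies all edges. Put the label jobs of the chosen labels, and the edge jobs (e, a(u)) for e = (u, v), on their second machines. Put all other jobs of the table on their first machines. Every quota is met exactly. Each machine processes these jobs within [o, o + H), so only the chosen labels are paid. The cost is 2|E|.

**Soundness.** Consider a schedule of cost at most ρ|E|, where ρ ≥ 1. View the work of each job on its second machine as flow from its first machine to its second. By the opening times, a label job carries flow only if its label is paid.

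The quotas imply that each u ∈ U sends at least deg(u), each intermediate machine sends at least what it receives, and each v ∈ V receives at most deg(v). The degrees on either side sum to |E|, so all these inequalities are tight.

Vertices with more than 2ρ paid labels have total degree at most |E|/2. So at least |E|/2 units of flow use edge jobs between the remaining vertices. An edge job carries at most one unit. Hence there are at least |E|/2 pairs (e, a), with e = (u, v) between remaining vertices, for which both (u, a) and (v, π_e(a)) are paid.

Give each vertex a uniformly random paid label. Each such pair is realized with probability at least 1/(4ρ²), and pairs on the same edge give disjoint events. So some labeling satisfies at least a 1/(8ρ²) fraction of the edges.

The number of jobs is polynomial in N, and we obtain our last result.

**Theorem 11.** For every ε > 0, preemptive GSP with migration, identical release dates, unit speed machines and restricted assignment has no polynomial time 2^{log^{1−ε} n}-approximation, unless NP ⊆ DTIME(2^{polylog(n)}).
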